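# Anderson extrapolation can slow coordinate descent down exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

Cyclic coordinate descent is often accelerated by extrapolating its last $K$ iterates, and keeping the result only if it does not increase the objective. This check makes extrapolation look harmless. We ask how much slower than plain coordinate descent the method can be on strongly convex quadratics. Among problems on which $N$ plain epochs always halve the suboptimality, the extrapolated method needs $e^{\Theta(N)}$ epochs in the worst case, for every fixed $K\ge3$. The lower bound rests on a universality result: every invertible convergent linear iteration is isometric to a part of coordinate descent on a positive definite problem, and that problem can be chosen to converge as fast as the given iteration. For $K=2$ the worst case is at most quadratic in $N$. Adding one candidate to the check gives a quadratic bound for every $K$.

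## 1 Introduction

Cyclic coordinate descent is a standard solver for least squares and its penalized variants. Bertrand and Massias (2021) speed it up with Anderson extrapolation (Anderson, 1965). Every $K$ epochs, with $K=5$ by default, they form an affine combination of the last iterates. Their rates concern a pseudo-symmetric (forward and backward) sweep. The algorithm they recommend uses the ordinary cyclic sweep, and is protected by a check on the objective. It performs very well in their experiments.

The check makes the new point at least as good as the point it replaces. It does not say that coordinate descent will progress as quickly from there. The distinction matters because the cyclic iteration matrix is not symmetric: $N$ epochs may achieve much more than the contraction factor of $K$ epochs suggests. *How much can a sequence of successful extrapolations delay coordinate descent?*

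Existing guarantees compare Anderson extrapolation with a one-step contraction factor (Toth and Kelley, 2015; Lerman and Zhang, 2026), or with a plain step from the current point (Jia et al., 2026). The examples of cycling and divergence of Mai and Johansson (2020) and Quartz et al. (2026) use nonlinear maps and no check. For linear maps the method is closely related to GMRES (Walker and Ni, 2011), whose residual curve can be prescribed (Greenbaum et al., 1996), also over finitely many restarts (Vecharynski and Langou, 2011). Those constructions use general matrices, with no objective to decrease and no fast base iteration. Finally, Sun and Ye (2021) separate cyclic from randomized coordinate descent. To our knowledge, the checked method has not been compared with its own base iteration over many epochs.

In this work:

- We show that any invertible convergent linear iteration embeds in cyclic coordinate descent, with its geometry and its speed (Proposition 1).
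- We show that, for $K\ge3$, the algorithm of Bertrand and Massias can be exponentially slower than coordinate descent while accepting all its extrapolations (Proposition 2). This order is optimal (Proposition 3).
- We prove polynomial bounds for $K=2$, for pseudo-symmetric sweeps, and for a modified check (Propositions 4 and 5).

**Notation.** The Euclidean and spectral norms are written $\|\cdot\|$, and $\rho(T)$ is the spectral radius. For $H\succ0$, we set $\|x\|_H^2=x^\top Hx$ and $\|T\|_H=\|H^{1/2}TH^{-1/2}\|$. An epoch is one pass over the coordinates.

## 2 The worst case of Anderson extrapolation

### 2.1 Background

Let $H\in\mathbb R^{p\times p}$ be symmetric positive definite, and consider
$$x^*=\arg\min_{x\in\mathbb R^p}\ f(x),\qquad f(x)=\tfrac12x^\top Hx+\langle b,x\rangle .$$
The suboptimality of $x$ is $\frac12\|e\|_H^2$, where $e=x-x^*$. Write $H=D+L+L^\top$, with $D$ diagonal and $L$ strictly lower triangular. An epoch multiplies $e$ by $T^{\rm CD}=-(D+L)^{-1}L^\top$. Summing the decreases of its $p$ updates gives
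$$\|e\|_H^2-\|T^{\rm CD}e\|_H^2=\|D^{1/2}(\mathrm{Id}-T^{\rm CD})e\|^2. \tag{1}$$

On this problem, Algorithm 3 of Bertrand and Massias (2021) repeats the following *cycle*, where $K\ge2$.

> **Algorithm 1 (one cycle, starting from $x^{(k)}$).**
> 1. Run $K$ epochs, giving $x^{(k+1)},\dots,x^{(k+K)}$.
> 2. Form $U=[x^{(k+1)}-x^{(k)},\dots,x^{(k+K)}-x^{(k+K-1)}]$.
> 3. Choose $c\in\mathbb R^K$ minimizing $\|Uc\|$ subject to $\sum_ic_i=1$, and set $x_{\rm e}=\sum_{i=1}^Kc_ix^{(k+i)}$.
> 4. If $f(x_{\rm e})\le f(x^{(k+K)})$, replace $x^{(k+K)}$ by $x_{\rm e}$.

The *halving time* of a method is the least number of epochs that halves the suboptimality from every starting point. We write $\tau_{\rm CD}(H)$ for coordinate descent and $\tau_{\rm AA}(H)$ for Algorithm 1. Thus $\tau_{\rm CD}$ is the least $k$ with $\|(T^{\rm CD})^k\|_H^2\le\frac12$, and coordinate descent reaches relative accuracy $2^{-s}$ within $s\tau_{\rm CD}$ epochs.

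Put $T=T^{\rm CD}$ and $s=\lceil\tau_{\rm CD}/k\rceil$. Since $\|T\|_H\le1$, we have $(1-2^{-1/2})\|e\|_H\le\|e-T^{ks}e\|_H\le s\|e-T^ke\|_H$. Hence, for all $k\ge1$,
$$\|e-T^ke\|_H\ge\frac{\|e\|_H}{4\lceil\tau_{\rm CD}/k\rceil}. \tag{2}$$

### 2.2 Universality of the linear iterations of coordinate descent

Algorithm 1 uses two norms: the Euclidean norm in step 3, and the $H$-norm in step 4. When $H$ has unit diagonal, (1) determines the second from the first. Accordingly, to any $T\in\mathbb R^{d\times d}$ with $\rho(T)<1$ we associate the matrix $G\succ0$ defined by
$$\|v\|_G^2=\sum_{k\ge0}\|(\mathrm{Id}-T)T^kv\|^2. \tag{3}$$

**Proposition 1 (Universality).** *Let $T\in\mathbb R^{d\times d}$ be invertible with $\rho(T)<1$. Let $N\ge1$ and $\delta>0$. There exist $p$, a symmetric positive definite $H\in\mathbb R^{p\times p}$ with unit diagonal, and $J\in\mathbb R^{p\times d}$ such that*
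$$T^{\rm CD}J=JT,\qquad J^\top J=\mathrm{Id},\qquad J^\top HJ=G,\qquad \|(T^{\rm CD})^N\|_H\le\|T^N\|_G+\delta .$$

The proof is in Appendix A.1. The three identities say that, on the range of $J$, Algorithm 1 behaves exactly as it would for $T$. The inequality says that the added dimensions contain no slower direction.

A related classical fact is that singular strict contractions are products of orthogonal projections (Kuo and Wu, 1989; see also Oikhberg, 1999). Such factorizations generally use more hyperplanes than dimensions, which corresponds to a singular $H$. Proposition 1 obtains $H\succ0$ and still controls the speed on the whole space.

Bertrand and Massias call for a finer study of the spectrum and numerical range of $T^{\rm CD}$. By Proposition 1, the numerical ranges of the powers of $T^{\rm CD}$ can contain those of the powers of any invertible $T$ with $\rho(T)<1$. Useful bounds on them must therefore involve the dimension or further properties of $H$.

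### 2.3 Exponential slowdown

**Proposition 2 (Lower bound).** *Let $K\ge3$ and $\gamma=10^{-4}$. There are constants $C$ and $m_0$, depending only on $K$, with the following property. For every integer $m\ge m_0$ there exist $H\succ0$ with unit diagonal and $b\neq0$ such that:*

*(i) $\tau_{\rm CD}(H)\le Cm$;*

*(ii) when Algorithm 1 starts from $x^{(0)}=0$, every matrix $U^\top U$ is invertible, every extrapolated point passes the check, and*
$$f(x^{(k)})-f(x^*)\ge(1-3e^{-\gamma m})^k\,\big(f(x^{(0)})-f(x^*)\big)\qquad\text{for all }k\ge0 .$$

*In particular $\tau_{\rm AA}(H)\ge e^{\gamma m}/6$.*

The bound holds for all $k$, so the asymptotic rate is affected too.

The proof is in Appendix A.2. Informally, the error consists of two oscillating components, each of which coordinate descent would remove after $O(m)$ epochs. For $m$ cycles, extrapolation suppresses the first component before that happens, and amplifies the second from an exponentially small level. The components then exchange roles. The objective stays almost constant throughout, so the check does not detect the exchange.

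No larger slowdown is possible, whatever the coefficients.

**Proposition 3 (Upper bound).** *For every $K\ge2$ and $H\succ0$, we have $\tau_{\rm AA}\le2^{16K^2\tau_{\rm CD}}$. This remains true if step 3 uses arbitrary real coefficients with sum $1$.*

The proof is in Appendix A.3. Together, Propositions 2 and 3 answer our question. For every fixed $K\ge3$,
$$\boxed{\ \sup\{\tau_{\rm AA}(H):\ H\succ0,\ \tau_{\rm CD}(H)\le N\}=e^{\Theta(N)}\qquad(N\to\infty),\ }$$
where the supremum runs over all dimensions.

**Remark 1 (Stricter checks and perturbations).** Given $M>0$, the instance can be chosen so that, in each cycle, either $x_{\rm e}$ equals the last plain iterate, or it improves on that iterate by at least $M$ times the total decrease of the $K$ plain epochs. This is shown at the end of Appendix A.2. Requiring such a gain therefore does not help. It also follows that any finite part of the trajectory is continuous in $(H,b,x^{(0)})$ at this instance. So at least $e^{\gamma m}/6$ epochs are needed on an open set of data.

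**Remark 2 (Lasso).** Write $H=A^\top A$ with $A$ square, and choose $y$ with $A^\top y=H\mathbf 1+\lambda\mathbf 1$. The Lasso with these data has solution $\mathbf 1$. On a small sublevel set, its objective and its proximal coordinate updates are those of a quadratic with Hessian $H$. A scaled copy of the slow trajectory thus occurs for the Lasso, after support identification.

**Remark 3 (Size of the examples).** For unit diagonal, (1) and (2) show that each epoch multiplies the suboptimality by at most $1-1/(16\|H\|\tau_{\rm CD}^2)$. Since $\|H\|$ is at most $p$ and at most the condition number of $H$, both must be exponential in $m$ in Proposition 2. Our proof gives no explicit upper bound on $p$. The result is a worst-case statement, and does not contradict the speed-ups observed in practice.

### 2.4 Polynomial guarantees and proposed algorithm

The exponential behavior requires both $K\ge3$ and a nonsymmetric sweep.

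**Proposition 4 (Two safe cases).** *Let $H\succ0$.*

*(i) If $K=2$, then $\tau_{\rm AA}\le16\tau_{\rm CD}^2$.*

*(ii) If, in both methods, each epoch is replaced by a forward pass followed by a backward pass, then $\tau_{\rm AA}\le\tau_{\rm CD}$ for every $K$.*

One can also keep the cyclic sweep and any $K$, at the price of one more evaluation of $f$ per cycle.

> **Algorithm 2 (proposed).** Run steps 1–3 of Algorithm 1. Then replace $x^{(k+K)}$ by the point with the lowest objective among
> $$x^{(k+K)},\qquad x_{\rm e},\qquad \tfrac12\big(x^{(k)}+x^{(k+K)}\big).$$

**Proposition 5 (Midpoint check).** *For every $H\succ0$, the halving time of Algorithm 2 is at most $64K\lceil\tau_{\rm CD}/K\rceil^2$.*

Both proofs are in Appendix A.4.

**Conclusion.** On strongly convex quadratics, checking the objective makes Anderson extrapolation of cyclic coordinate descent converge, but it does not preserve the speed of the base method. The worst-case loss is exponential for every fixed $K\ge3$, and a midpoint candidate reduces it to at most quadratic. We leave open whether the quadratic bounds are sharp, how the exponent depends on $K$, and whether the slowdown persists for typical starting points.

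## A Proofs of Propositions 1 to 5

### A.1 Proof of Proposition 1

For a complex square matrix $L$, put $H(L)=\mathrm{Id}+L+L^*$. Call $L$ *admissible* if $H(L)\succ0$. In that case the Hermitian part of $\mathrm{Id}+L$ exceeds $\mathrm{Id}/2$, so $\|(\mathrm{Id}+L)^{-1}\|\le2$, and we set
$$T(L)=-(\mathrm{Id}+L)^{-1}L^*,\qquad \varphi(L)=\|H(L)^{1/2}T(L)^NH(L)^{-1/2}\| .$$
The function $\varphi$ is invariant under unitary similarity, and its value on a direct sum is the maximum over the summands. On each set $\{\|L\|\le a,\ H(L)\succeq\mathrm{Id}/a\}$ it is uniformly continuous, with a modulus independent of the size of $L$.

If $L$ is real, admissible and strictly lower triangular, then $T(L)$ is the iteration matrix of coordinate descent for $H(L)$. We first write $T=T(L_1)$ with $L_1$ not necessarily triangular, and then make $L_1$ triangular by enlarging the space.

**Lemma 1.** *There is a polynomial $\Phi(z)=\sum_{k\ge1}z^k\Phi_k$, with real $d\times d$ coefficients, such that $T(\Phi(1))=T$ and, for all $|z|\le1$, the matrix $\Phi(z)$ lies in the open set*
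$$\mathcal O=\{L\in\mathbb C^{d\times d}\text{ admissible}:\ \varphi(L)<\|T^N\|_G+\delta\}.$$

*Proof.* The matrix $G$ of (3) is the unique solution of
$$G-T^\top GT=(\mathrm{Id}-T)^\top(\mathrm{Id}-T). \tag{4}$$
Put $A=G^{1/2}TG^{-1/2}$. Equation (4) is equivalent to $\mathrm{Id}-A^\top A=(\mathrm{Id}-A)^\top G^{-1}(\mathrm{Id}-A)$, so $\|A\|<1$. For $t\in[0,1]$ define
$$G_t=(\mathrm{Id}-tA)(\mathrm{Id}-t^2A^\top A)^{-1}(\mathrm{Id}-tA)^\top,$$
$$T_t=G_t^{-1/2}(tA)G_t^{1/2},\qquad L_t=G_t(\mathrm{Id}-T_t)^{-1}-\mathrm{Id}.$$
By the same equivalence, $(T_t,G_t)$ satisfies (4), and $(T_1,G_1)=(T,G)$. Multiplying (4) by $(\mathrm{Id}-T_t)^{-\top}$ on the left and $(\mathrm{Id}-T_t)^{-1}$ on the right gives $H(L_t)=G_t$. Therefore $T(L_t)=\mathrm{Id}-(\mathrm{Id}+L_t)^{-1}G_t=T_t$, and $\varphi(L_t)=t^N\|T^N\|_G$. Thus $(L_t)$ is a continuous real path in $\mathcal O$, with $L_0=0$.

By the Weierstrass theorem there is a real matrix polynomial $\Psi$ with $\Psi(0)=0$, $\Psi(1)=L_1$ and $\Psi([0,1])\subset\mathcal O$. It maps into $\mathcal O$ some open rectangle $\Omega\supset[0,1]$ that is symmetric about the real axis. Let $\psi$ be the Riemann map from the unit disk onto $\Omega$ with $\psi(0)=0$ and $\psi'(0)>0$. By symmetry its coefficients are real, and $\psi(r)=1$ for some $r\in(0,1)$.

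The map $z\mapsto\Psi(\psi(rz))$ is analytic near the closed unit disk and sends that disk into $\mathcal O$. Truncate its Taylor series far enough, and correct the linear coefficient to restore the value $L_1$ at $z=1$. This gives $\Phi$. ∎

We now evaluate $\Phi$ at a nilpotent matrix that is almost normal. Slowly varying weighted shifts are a classical device for this (Berg, 1975). We use the following theorem of Lin (1997): *if square matrices $Z_\ell$ of arbitrary sizes satisfy $\|Z_\ell\|\le1$ and $\|Z_\ell^*Z_\ell-Z_\ell Z_\ell^*\|\to0$, then there are normal matrices $Z'_\ell$ with $\|Z'_\ell\|\le1$ and $\|Z_\ell-Z'_\ell\|\to0$.*

**Lemma 2.** *There are real strictly lower triangular matrices $\widehat L_\ell$ of size $\ell d$, and real isometries $J_\ell:\mathbb R^d\to\mathbb R^{\ell d}$, such that as $\ell\to\infty$:*

*(a) $\widehat L_\ell$ is within $o(1)$ of a matrix unitarily similar to a direct sum of matrices $\Phi(z)$ with $|z|\le1$;*

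*(b) $B_\ell=(\mathrm{Id}+\widehat L_\ell)J_\ell T+\widehat L_\ell^\top J_\ell$ tends to $0$ in norm.*

*Proof.* Let $Z_\ell\in\mathbb R^{\ell\times\ell}$ have entries $\sin(\pi i/\ell)$ in positions $(i+1,i)$, and zeros elsewhere. It satisfies the hypotheses of Lin's theorem. Set $\widehat L_\ell=\sum_kZ_\ell^k\otimes\Phi_k$. Replacing $Z_\ell$ by $Z'_\ell$ and diagonalizing $Z'_\ell$ proves (a).

Let $v_\ell$ be a unit vector that is constant on $\{i:|i-\ell/2|\le\sqrt\ell\}$ and zero elsewhere. Then $Z_\ell v_\ell-v_\ell\to0$ and $Z_\ell^\top v_\ell-v_\ell\to0$. With $J_\ell=v_\ell\otimes\mathrm{Id}$, it follows that $\widehat L_\ell J_\ell-J_\ell L_1\to0$ and $\widehat L_\ell^\top J_\ell-J_\ell L_1^\top\to0$. Since $(\mathrm{Id}+L_1)T+L_1^\top=0$, this proves (b). ∎

*Proof of Proposition 1.* We remove the error $B_\ell$ by coupling three copies. Let
$$L=\begin{pmatrix}\widehat L_\ell&0&0\\X_{21}&\widehat L_\ell&0\\X_{31}&X_{32}&\widehat L_\ell\end{pmatrix},\qquad J=\frac1{\sqrt3}\begin{pmatrix}J_\ell\\J_\ell\\J_\ell\end{pmatrix}.$$
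The equation $(\mathrm{Id}+L)JT+L^\top J=0$ reads
$$(X_{21}+X_{31})^\top J_\ell=X_{21}J_\ell T+X_{32}^\top J_\ell=(X_{31}+X_{32})J_\ell T=-B_\ell. \tag{5}$$
Split $B_\ell=J_\ell B'+B''$ with $J_\ell^\top B''=0$, and take
$$X_{21}=J_\ell Y_{21}J_\ell^\top-J_\ell B''^\top-B''T^{-1}J_\ell^\top,$$
$$X_{31}=J_\ell Y_{31}J_\ell^\top-B''T^{-1}J_\ell^\top,\qquad X_{32}=J_\ell Y_{32}J_\ell^\top .$$
Then (5) reduces to a square linear system in three $d\times d$ matrices:
$$(Y_{21}+Y_{31})^\top=Y_{21}T+Y_{32}^\top=(Y_{31}+Y_{32})T=-B'.$$
A solution of the homogeneous system has $Y_{21}=-Y_{31}=Y_{32}=Y$ and $Y^\top=-YT$. Hence $Y=T^\top YT$, which forces $Y=0$ because $\rho(T)<1$. The system is therefore invertible, and its coefficients do not depend on $\ell$. So (5) has a real solution with $\|X_{ij}\|\to0$.

Consequently $L$ also has property (a). The image of the closed unit disk under $\Phi$ is a compact subset of $\mathcal O$. For large $\ell$, the matrix $L$ is thus admissible, and $\varphi(L)\le\|T^N\|_G+\delta$. Take $H=H(L)$. We have $T^{\rm CD}J=JT$ and $J^\top J=\mathrm{Id}$. By (1), $J^\top HJ$ solves (4), so it equals $G$. ∎

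### A.2 Proof of Proposition 2

We first design a periodic sequence of extrapolation polynomials. We then build an iteration on which Algorithm 1 selects them. Choosing the geometry after the polynomials is in the spirit of Greenbaum et al. (1996) and Vecharynski and Langou (2011). The additional difficulty here is to pass every check while the base iteration stays fast.

Throughout, $m$ is large, $n=2m+2$ and $E=e^{\gamma m}$. The letters $c$ and $C$ denote positive constants that depend only on $K$ and may change from line to line. For $z=e^{i\omega}$ with $|\omega|\le\pi$, put $u=\sin^2(\omega/2)$. The symbol $\int$ denotes the average over $\omega$. For functions of $u$, this is integration against $du/(\pi\sqrt{u(1-u)})$ on $[0,1]$.

**The polynomials.** Let $I_1=\{1,\dots,m\}$ and $I_2=\{m+2,\dots,n-1\}$. Put $a_1=a_2=m^{-2}$, and $a_j=1/2$ for $3\le j\le m$. Define
$$q_j(u)=\begin{cases}(1+t_ju)(1-u+a_ju),&j\in I_1,\quad 0\le t_j\le1/a_j-1,\\ 1+u(u-1+t_j)/4,&j\in I_2,\quad 0\le t_j\le1,\\ 1,&j\in\{m+1,n\}.\end{cases}$$
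The parameter $t=(t_j)$ ranges over a box in $\mathbb R^{2m}$. Each $q_j$ is positive on $[0,1]$, and $q_j(0)=1$. Direct computation gives the following facts.

- For $j\in I_1\cup I_2$, we have $q_j<1$ on $(0,1)$ if $t_j=0$, and $q_j\ge1$ on $[0,1]$ if $t_j$ is maximal.
- For $j\in I_1$, we have $(\log q_j)''\le-1/4$ and $q_j(1)\le1$.
- For $j\in I_2$, we have $1/8\le(\log q_j)''\le1$. Indeed $q_j\in[\frac{15}{16},\frac54]$, $|q_j'|\le\frac12$ and $q_j''=\frac12$.
- We have $|(\log q_j)'|\le m^2$ for $j\le2$, and $|(\log q_j)'|\le1$ for $j\ge3$.

Factor $q_j(u)=\prod_{s=1}^2\big(1+(\nu_s^2-1)u\big)$, where $\nu_1,\nu_2$ have positive real parts and are real or conjugate. Set
$$Q_j(z)=z^{K-2}\prod_{s=1}^2\frac{(z+1)+\nu_s(z-1)}2,\qquad P_j(z)=Q_j(z)/z .$$
Since $K\ge3$, $P_j$ is a polynomial. The polynomial $Q_j$ is real, has degree exactly $K$, and depends continuously on $t_j$. It satisfies $Q_j(1)=1$ and $|Q_j(e^{i\omega})|^2=q_j(u)$. Also $Q_{m+1}=Q_n=z^K$.

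The roots of $Q_j$ are $0$ and $(\nu_s-1)/(\nu_s+1)$, which lie in the open unit disk. Their distance to the circle is at least $1/m$ for $j\le2$. It is at least $c$ for $j\ge3$, by compactness. Put $F_0=1$, $F_j=Q_1\cdots Q_j$ and $F=F_n$. Summing over the roots gives a constant $C_1$, depending only on $K$, such that
$$|F'/F|\le C_1m\quad\text{on the unit circle.} \tag{6}$$

For a further parameter $\theta\in(0,1)$, define
$$\chi=F+\theta,\qquad w=|F/\chi|^2,\qquad \alpha=\sum_{j\in I_1}\log q_j,\qquad\beta=\sum_{j\in I_2}\log q_j .$$
On the circle, $|F|^2=e^{\alpha+\beta}$, and $w$ is a function of $u$ with values in $(0,\infty]$. The functions $\alpha$ and $\beta$ are $3m^2$-Lipschitz, and the density of $u$ is at least $2/\pi$. Hence
$$\max e^{-\alpha}\le13m^2\int e^{-\alpha},\qquad \max e^{-\beta}\le13m^2\int e^{-\beta}. \tag{7}$$

**Lemma 3.** *Suppose that $\int e^{-\alpha}\le8E^2$ and $\int e^{-\beta}\le8E^2$. Then, on the unit circle,*
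$$|F|^2\ge\max(1,q_1)\,e^{mu/32},\qquad \tfrac14\le w\le Cm^2,$$
*and $w\le1$ for $|\omega|\le1/(C_1m)$. All roots of $\chi$ lie in the open unit disk.*

*Proof.* By (7), $\alpha$ and $\beta$ are at least $-3\gamma m$. Both $\alpha$ and $\alpha-\log q_1$ vanish at $0$, are at least $-3\gamma m$ at $1$, and have second derivative at most $-m/8$. Both are therefore at least
$$-3\gamma mu+mu(1-u)/16 .$$
At $u_0=\sqrt{6\gamma}$ we have $-3\gamma m\le\beta(u_0)\le\beta'(0)u_0+mu_0^2/2$. Hence $\beta'(0)\ge-\sqrt{6\gamma}\,m$, and
$$\beta(u)\ge-\sqrt{6\gamma}\,mu+mu^2/16 .$$
Adding the two bounds proves the inequality for $|F|^2$, since $\frac1{16}-3\gamma-\sqrt{6\gamma}>\frac1{32}$.

In particular $|F|\ge1>\theta$ on the circle. This gives $w\ge1/4$, and Rouché's theorem locates the roots of $\chi$. If $|\omega|\le1/(C_1m)$, then (6) and $F(1)=1$ give $|\arg F|\le1$, so $w\le1$. Otherwise $\log|F|\ge c/m$, so $w\le(1-1/|F|)^{-2}\le Cm^2$. ∎

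**The iteration.** Let $V=\mathbb R[\lambda]/(\chi)$, and let $T$ be multiplication by $\lambda$ on $V$. It is invertible because $\chi(0)=\theta$. Since $\deg F_j=jK$, every $v\in V$ has a unique expansion
$$v=\sum_{j=0}^{n-1}F_jv_j,\qquad\deg v_j<K .$$
In $V$ we have $F_n=-\theta F_0$. When the roots of $\chi$ lie in the open unit disk, $\rho(T)<1$, and we define
$$\Delta_0(v)=v_m(0)^2+v_{n-1}(0)^2,\qquad\mathcal E_0(v)=\sum_{k\ge0}\Delta_0(T^kv),\qquad E_j=\mathcal E_0(F_j).$$
For $0\le j<n$, the definition gives
$$\mathcal E_0(F_j)-\mathcal E_0(T^KF_j)=\begin{cases}1,&j\in\{m,n-1\},\\0,&\text{otherwise.}\end{cases} \tag{8}$$
In particular,
$$E_{m+1}=E_m-1,\qquad\theta^2E_0=E_{n-1}-1. \tag{9}$$

**Lemma 4.** *Suppose that the roots of $\chi$ lie in the open unit disk. Put $g_1=w(1+e^{-\beta})$ and $g_2=w(1+\theta^2e^{-\alpha})$. Then*
$$E_j=\int\frac{g_1}{q_{j+1}\cdots q_m}\quad(0\le j\le m),\qquad E_j=\int\frac{g_2}{q_{j+1}\cdots q_{n-1}}\quad(m<j<n). \tag{10}$$

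*Proof.* Fix $a\in\{m,n-1\}$, and let $\ell(v)=v_a(0)$. For $|z|=1$ put
$$R_j(z)=\ell\big((z-T)^{-1}F_j\big)=\sum_{k\ge0}\ell(T^kF_j)z^{-k-1}.$$
The quotient $(Q_{j+1}(z)-Q_{j+1}(\lambda))/(z-\lambda)$ has degree less than $K$ in $\lambda$. For $j=a$, its value at $\lambda=0$ is $z^{K-1}$. Hence
$$Q_{j+1}R_j-R_{j+1}=\mathbf 1_{j=a}\,z^{K-1}\quad(0\le j<n),\qquad R_n=-\theta R_0 .$$
So $R_j/F_j$ equals $R_0$ for $j\le a$, and equals $-\theta R_0/F$ for $j>a$. The equation for $j=a$ gives $R_0(1+\theta/F)=z^{K-1}/F_{a+1}$. Therefore
$$|R_j|^2=\frac{w|F_j|^2}{|F_{a+1}|^2}\quad(j\le a),\qquad |R_j|^2=\frac{\theta^2w|F_j|^2}{|F|^2|F_{a+1}|^2}\quad(j>a).$$
Apply Parseval's identity and add the results for the two values of $a$, using $|F_{m+1}|^2=e^\alpha$ and $|F_n|^2=e^{\alpha+\beta}$. ∎

The next lemma makes all the $E_j$ exponentially large and almost equal.

**Lemma 5.** *There are $t$ and $\theta,\sigma\in(0,1)$, with $\theta^2\ge1-3/E$ and $\sigma\ge1/2$, such that the hypotheses of Lemma 3 hold and*
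$$E_0=E,\qquad E_j=\sigma E_{j-1}\quad(j\in I_1\cup I_2).$$

*Proof.* For arbitrary $t$ and $\theta$, let $\tilde g_s$ be $g_s$ clipped to the interval $[1/4,E^2]$. Define $\tilde E_j$ by (10), with $\tilde g_s$ in place of $g_s$. These are continuous functions of $t$.

*Solving the clipped equations.* Let $j\in I_1\cup I_2$. If $t_j$ is maximal, then $\tilde E_j\ge\tilde E_{j-1}$. If $t_j=0$, then $q_j$ is a fixed polynomial that is less than $1$ on $(0,1)$. The integrand of $\tilde E_{j-1}$ lies between two positive constants that depend only on $m$. So $\tilde E_j\le\sigma_0\tilde E_{j-1}$ on this face, for some $\sigma_0<1$ depending only on $m$.

Choose $\sigma\in[\sigma_0,1)$ with $\sigma^{2m}\ge1-1/E$, and define $\theta$ by
$$\theta^2=\sigma^{2m}-(1+\sigma^m)/E. \tag{11}$$
Then $\theta^2\ge1-3/E$ and $\sigma^m\ge1/2$. Each function $\tilde E_j-\sigma\tilde E_{j-1}$ is nonpositive on the face $t_j=0$ and nonnegative on the opposite face. By the Poincaré–Miranda theorem, these $2m$ functions have a common zero $t$.

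At this point, $\frac14\int e^{-\alpha}\le\tilde E_0=\sigma^{-m}\tilde E_m\le2E^2$, and the same bound holds for $\beta$. Thus Lemmas 3 and 4 apply. Since $w\ge1/4$, the lower clipping is inactive.

*The upper clipping is inactive.* Where $g_1>E^2$, the bound $w\le Cm^2$ forces $\beta\le0$. Since $\alpha+\beta\ge0$, we have $\alpha\ge0$ there. Hence
$$0\le E_0-\tilde E_0=\int e^{-\alpha}(g_1-E^2)_+\le\int(g_1-E^2)_+=E_m-\tilde E_m .$$
This gives $\sigma^mE_0\le E_m$. In the same way, $\sigma^mE_{m+1}\le E_{n-1}$. Combining these with (9), we get
$$\theta^2E_0+1\ge\sigma^m(\sigma^mE_0-1).$$
By (11), this means $E_0\le E$. It follows that $E_{m+1}\le2E_{n-1}\le2(E+1)$.

Now $\int e^{-\alpha}\le4E_0$ and $\int e^{-\beta}\le4E_{m+1}$. So (7) gives $g_1,g_2\le Cm^4E<E^2$, and $\tilde E_j=E_j$ for all $j$. The inequalities that led to $E_0\le E$ are then equalities, and $E_0=E$. ∎

We fix these parameters from now on. The two special factors $q_1$ and $q_2$ serve only to prove the next bound.

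**Lemma 6.** *On the unit circle, $|\chi'/\chi|\le Cm$.*

*Proof.* We first show that $t_1\ge cm^2$. Put $\bar\alpha=\sum_{j=3}^m\log q_j$ and $h=-\bar\alpha(1)$. Then $0\le h\le-\alpha(1)$, so $e^h\le52m^2E$ by (7). By concavity, $e^{-\bar\alpha(u)}\le e^{hu}$. Lemmas 4 and 5 give
$$\frac E2\le E_1=\int\frac{we^{-\bar\alpha}}{q_2}+\int\frac{wq_1}{|F|^2}.$$
The last integral is at most $Cm^2$ by Lemma 3. In the first one, the region $u\le1/2$ contributes at most $Cm^2e^{h/2}=o(E)$. For $u\ge1/2$ we have $|F|\ge2$, hence $w\le4$, and also $q_2\ge(1+t_2)(1-u+m^{-2})/4$. Since $\int(1-u+m^{-2})^{-1}\le m$, we conclude that
$$E\le\frac{Cme^h}{1+t_2}.$$

The interval $[1-m^{-2},1]$ has measure at least $1/(2m)$. On it, $e^{-\bar\alpha}\ge e^{h-1}$, and $q_j\le2(1+t_j)/m^2$ for $j=1,2$. Therefore
$$E=E_0\ge\frac14\int\frac{e^{-\bar\alpha}}{q_1q_2}\ge\frac{cm^3e^h}{(1+t_1)(1+t_2)} .$$
Comparing the two bounds on $E$ gives $t_1\ge cm^2$.

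For $u\le1/2$, Lemma 3 now yields $|F|^2\ge q_1\ge1+(t_1/2-1)u\ge1+cm^2u$. For $u\ge1/2$, we have $|F|\ge2$. So $|F|\ge1+c$ whenever $|\omega|\ge1/(C_1m)$, and $w\le C$ there. For smaller $|\omega|$ we know that $w\le1$. Finally, $|\chi'/\chi|=\sqrt w\,|F'/F|\le Cm$ by (6). ∎

The following is a version of the Bernstein inequality for rational functions (see Dyakonov, 2002). We include the short proof.

**Lemma 7.** *For every positive semidefinite quadratic form $\Delta$ on $V$ and every $v\in V$,*
$$\sum_{k\ge0}(k+1)\Delta(T^kv)\le Cm\sum_{k\ge0}\Delta(T^kv).$$

*Proof.* It suffices to treat $\Delta=\ell^2$, with $\ell$ linear. Since $\chi(T)=0$, the function $R(z)=\sum_k\ell(T^kv)z^{-k-1}$ equals $S/\chi$ for some polynomial $S$. The polynomial $\chi^*(z)=z^{nK}\chi(1/z)$ has no root in the closed unit disk. Write $R=Y/B$, with $Y=S/\chi^*$ and $B=\chi/\chi^*$. On the circle, $|B|=1$ and
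$$-zR'\,\overline R=-zY'\,\overline Y+\frac{zB'}B|R|^2,\qquad \frac{zB'}B=2\operatorname{Re}\frac{z\chi'}\chi-nK\le Cm .$$
The average of $-zR'\overline R$ is $\sum_k(k+1)\ell(T^kv)^2$. The average of $zY'\overline Y$ is nonnegative, because $Y$ is analytic in the closed disk. Parseval's identity finishes the proof. ∎

*Proof of Proposition 2.* Write $|\cdot|_2$ for the Euclidean norm of the coefficients of a polynomial. For $\varepsilon>0$, define
$$\Delta(v)=\Delta_0(v)+\varepsilon\sum_{j=0}^{n-1}\Big(v_j(1)^2+\big|v_j-v_j(1)P_{j+1}\big|_2^2\Big),\qquad\mathcal E(v)=\sum_{k\ge0}\Delta(T^kv).$$
The form $\Delta$ is positive definite. Give $V$ the Euclidean norm $\|v\|^2=\Delta((\mathrm{Id}-T)^{-1}v)$, and identify $V$ with $\mathbb R^{nK}$ through an orthonormal basis. Then (3) reads $\|v\|_G^2=\mathcal E(v)$.

Let $0\le j<n$ with $j\notin\{m,n-1\}$. By (8) and Lemma 5, as $\varepsilon\to0$,
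$$\mathcal E(F_j)-\mathcal E(T^KF_j)\to0,\qquad\mathcal E(T^KF_j)-\mathcal E(F_{j+1})\to(1-\sigma)E_j>0. \tag{12}$$
Fix $\varepsilon$ so small that the second difference is positive for all these $j$.

By Lemma 7, $\mathcal E(T^Nv)\le Cm\,\mathcal E(v)/(N+1)$, where $C$ does not depend on $\varepsilon$. So $\|T^N\|_G\le1/2$ for some $N\le Cm$. Apply Proposition 1 with this $N$ and $\delta=1/5$. It gives $H$ and $J$ with $\|(T^{\rm CD})^N\|_H^2\le0.49$, which proves (i).

Choose $b=HJF_0$, so that the error at $x^{(0)}=0$ is $JF_0$. Suppose that a cycle starts with error $JF_j$, where $0\le j<n$. To coefficients $c_1,\dots,c_K$ with sum $1$, associate $P(\lambda)=\sum_ic_i\lambda^{i-1}$. Then $Uc=J(T-\mathrm{Id})(F_jP)$, so
$$\|Uc\|^2=\Delta(F_jP)=\varepsilon\big(1+|P-P_{j+1}|_2^2\big)+\mathbf 1_{j\in\{m,n-1\}}P(0)^2 .$$
Since $P_{m+1}(0)=P_n(0)=0$, the unique minimizer is $P=P_{j+1}$ in all cases. The columns of $U$ are independent, because $F_j,\dots,\lambda^{K-1}F_j$ are independent in $V$. The extrapolated error is $J(\lambda P_{j+1}F_j)=JF_{j+1}$.

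If $j\in\{m,n-1\}$, the extrapolated point is the last plain iterate. Otherwise it has a strictly lower objective, by the choice of $\varepsilon$. In both cases it passes the check.

After $n$ cycles, the error is $JF_n=-\theta JF_0$. The algorithm commutes with scaling of the error, so the same coefficients repeat forever. Every $nK$ epochs multiply the suboptimality by exactly $\theta^2$. Since the objective is nonincreasing, the relative suboptimality after $k$ epochs is at least $\theta^{2\lceil k/(nK)\rceil}\ge(1-3/E)^k$. This proves (ii), and Bernoulli's inequality gives $\tau_{\rm AA}\ge E/6$.

Taking $\varepsilon$ smaller in (12) gives the margin claimed in Remark 1. ∎

### A.3 Proof of Proposition 3

Put $T=T^{\rm CD}$, $\tau=\tau_{\rm CD}$ and $r=2^K$.

**Lemma 8.** *Let $Q(z)=\sum_{i=1}^Kc_iz^i$ with $Q(1)=1$. There is a function $\xi\ge0$ on the circle $|z|=r$, with average at most $(K-1)\log2$, such that $|Q(z)|\ge r\|c\|_1e^{-\xi(z)}$.*

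*Proof.* Write $Q(z)=\kappa z\prod_s(z-a_s)$, with at most $K-1$ factors in the product. Then $\|c\|_1\le|\kappa|\prod_s(1+|a_s|)$. Let $\phi_s=\arg z-\arg a_s$, with $\arg0=0$. We have
$$|z-a_s|^2=(r-|a_s|)^2+4r|a_s|\sin^2(\phi_s/2)\ge(1+|a_s|)^2\sin^2(\phi_s/2).$$
Take $\xi=-\sum_s\log|\sin(\phi_s/2)|$. Each term has average $\log2$. ∎

*Proof of Proposition 3.* Let $e_j$ be the error after $j$ cycles, with $\|e_0\|_H=1$. Then $e_{j+1}=Q_{j+1}(T)e_j$, where $Q_{j+1}$ is as in Lemma 8. A rejected extrapolation corresponds to $Q_{j+1}=z^K$. Put $n=6K\tau$ and $\eta=(1-\|e_n\|_H^2)^{1/2}$. We bound $\eta$ from below.

Let $\Gamma=D^{1/2}(\mathrm{Id}-T)$. By (1) and the check, for $j<n$,
$$\sum_{k<K}\|\Gamma T^ke_j\|^2\le\|e_j\|_H^2-\|e_{j+1}\|_H^2\le\eta^2 .$$
Define $R_j(z)=\sum_{k\ge0}z^{-k-1}\Gamma T^ke_j$. Since $\sum_k\|\Gamma T^ke_j\|^2\le1$, we have $\|R_j(z)\|\le1$ for $|z|\ge r$. If $c$ denotes the coefficients of $Q_{j+1}$, then
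$$Q_{j+1}(z)R_j(z)-R_{j+1}(z)=\sum_{i=1}^Kc_i\sum_{k<i}z^{i-1-k}\,\Gamma T^ke_j .$$
On $|z|=r$, the right-hand side has norm at most $2r^{K-1}\|c\|_1\eta$. Lemma 8 and $\|c\|_1\ge1$ then give
$$\|R_j\|\le e^{\xi_{j+1}}\big(\|R_{j+1}\|/r+2r^{K-2}\eta\big).$$
By iteration, $\|R_0\|\le e^{\xi_1+\dots+\xi_n}(r^{-n}+r^K\eta)$. The geometric mean $\mathcal G$ of $\|R_0\|$ on $|z|=r$ therefore satisfies
$$\mathcal G\le2^{-n}+2^{(K-1)n+K^2}\eta. \tag{13}$$

The function $\zeta\mapsto\log\|R_0(1/\zeta)\|$ is subharmonic and nonpositive on $|\zeta|\le1/r$. At half the radius, the Poisson kernel is at least $1/3$. Hence $\|R_0\|\le\mathcal G^{1/3}$ on $|z|=2r$. By Parseval's identity and (1), the average of $\|R_0\|^2$ on that circle is at least
$$(2r)^{-2\tau}\sum_{k<\tau}\|\Gamma T^ke_0\|^2\ge\tfrac12(2r)^{-2\tau}.$$
Thus $\mathcal G\ge2^{-3(K+1)\tau-3/2}\ge2^{1-n}$. With (13), this gives $\eta\ge2^{-Kn-K^2}\ge2^{-7K^2\tau}$.

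Every $n$ cycles therefore multiply the suboptimality by at most $1-2^{-14K^2\tau}$. The halving time is at most $6K^2\tau\cdot2^{14K^2\tau}\le2^{16K^2\tau}$. ∎

### A.4 Proofs of Propositions 4 and 5

We keep the notation $T=T^{\rm CD}$ and $\tau=\tau_{\rm CD}$.

*Proof of Proposition 4.* (i) Let $\Lambda(e)=\sum_{k\ge0}\|T^ke\|_H^2$, so that $\Lambda(e)\le2\tau\|e\|_H^2$. Consider a cycle starting from $e$, and put $v=Te$. We may assume $v\ne0$. The cycle ends at $e^+=(1-c)v+cTv$ for some real $c$, with $c=1$ in case of rejection. Put $s=v-Tv$ and $\Delta=\|v\|_H^2-\|Tv\|_H^2>0$. Expanding the two quadratic forms gives
$$\|e^+\|_H^2-\|Tv\|_H^2=(c-1)\big(c\|s\|_H^2-\Delta\big),$$
$$\Lambda(e^+)=\Lambda(v)-c\|v\|_H^2+c(c-1)\Lambda(s).$$
The first quantity is nonpositive. Hence $c>0$, and $c\|s\|_H^2\le\Delta$ if $c>1$. There are two cases.

- If $\Delta>\|v\|_H^2/(2\tau)$, the cycle multiplies the suboptimality by at most $1-1/(2\tau)$.
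- Otherwise $c(c-1)\Lambda(s)\le(c-1)_+\|v\|_H^2$, so $\Lambda(e^+)\le\Lambda(v)=\Lambda(e)-\|e\|_H^2$.

If $4\tau$ consecutive cycles, starting from errors $e_0,e_1,\dots$, fall in the second case, then $\sum_{j<4\tau}\|e_j\|_H^2\le2\tau\|e_0\|_H^2$. By monotonicity, the suboptimality is then halved. So any $4\tau$ consecutive cycles multiply it by at most $1-1/(2\tau)$. Repeating this $2\tau$ times halves it, and takes $16\tau^2$ epochs.

(ii) The forward and backward iteration matrix is self-adjoint for the $H$-inner product (Bertrand and Massias, 2021, Section 2.4). Its $k$-th power thus has $H$-norm $\rho^k$, where $\rho$ is its spectral radius. Each sweep multiplies $\|e\|_H$ by at most $\rho$, and step 4 never increases it. So Algorithm 1 also satisfies $\|x^{(k)}-x^*\|_H\le\rho^k\|x^{(0)}-x^*\|_H$. ∎

*Proof of Proposition 5.* By the parallelogram law and (2),
$$\Big\|\frac{e+T^Ke}2\Big\|_H^2\le\|e\|_H^2-\frac14\|e-T^Ke\|_H^2\le\Big(1-\frac1{64\lceil\tau/K\rceil^2}\Big)\|e\|_H^2 .$$
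Each cycle of Algorithm 2 does at least this well, so $64\lceil\tau/K\rceil^2$ cycles halve the suboptimality. ∎
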